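# Optimal Budgeted Uncertainty Sets Are Σ₂ᵖ-Hard to Approximate Below 4/3, and Approximable Above 4/3 with an NP Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairbrother, Goerigk and Zeng proposed to replace a finite list of non-negative cost scenarios by the budgeted uncertainty set with the best problem-independent approximation guarantee. They asked whether this construction problem lies in NP or higher in the polynomial hierarchy. We prove that it is $\Sigma_2^p$-hard, even to approximate within any fixed factor below $4/3$. Unless the hierarchy collapses, no polynomial-time method that calls a mixed-integer linear programming solver achieves such a factor. The constant is best possible: a linear relaxation of the construction model achieves every fixed factor above $4/3$ in polynomial time with an NP oracle. Both results hold whether the budget is optimized or given in the input.

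## 1 Introduction

### 1.1 Motivation

Consider the robust problem $\min_{x\in\mathcal X}\max_{c\in\mathcal U}c^\top x$, where $\mathcal X\subseteq\mathbb R^n_+$ and $\mathcal U=\{c^1,\dots,c^N\}\subseteq\mathbb Q^n_+$ is a list of observed cost vectors, not all zero. We write $[n]=\{1,\dots,n\}$ and call the coordinates *items*. For combinatorial $\mathcal X$, this problem is usually NP-hard. It becomes as tractable as the nominal problem [2] if $\mathcal U$ is replaced by a budgeted set

$$\mathcal U'=\{(\underline c_i+d_i\delta_i)_{i\in[n]}:\delta\in\Delta_\Gamma\},\qquad \Delta_\Gamma=\Big\{\delta\in[0,1]^n:\sum_i\delta_i\le\Gamma\Big\},$$

with lower bounds $\underline c\ge0$, deviations $d\ge0$ and budget $\Gamma\ge 0$.

Fairbrother, Goerigk and Zeng [1] measure the loss from this replacement by two numbers:

- $\alpha$ is the least factor such that every point of $\mathcal U'$ is dominated componentwise by a point of $\alpha\operatorname{conv}(\mathcal U)$.
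- $\beta$ is the least factor such that every point of $\mathcal U$ is dominated by a point of $\beta\,\mathcal U'$.

For every $\mathcal X$, an optimal solution for $\mathcal U'$ is an $\alpha\beta$-approximation for $\mathcal U$ [3]. We call $\alpha\beta$ the *guarantee* of $\mathcal U'$, and take it to be infinite if either factor does not exist. We write $\mathrm{OPT}$ for its infimum over all budgeted sets.

The exact method of [1] repeatedly solves nonconvex master problems, and its experiments are confined to $n=3$. The authors prove that evaluating $\alpha$ is NP-hard. They leave open whether optimizing the guarantee is in NP or at a higher level of the polynomial hierarchy. Since they find evaluation to be fast in practice, we ask how close to $\mathrm{OPT}$ one can get when problems in NP are solved for free.

### 1.2 Literature

Dominating an uncertainty set by a simpler one is an established tool in adjustable robust optimization [4, 5]. In particular, the translated simplices of [5] are budgeted sets with $\Gamma=1$, and they lose a factor $O(\sqrt n)$. That is a worst-case bound on the guarantee, whereas we compare with the best guarantee for the given data.

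Computing $\alpha$ is a max-min fractional covering problem, whose polynomial-time approximability is studied in [6, 7]. An NP oracle removes this source of difficulty. Completeness for higher levels of the hierarchy is known for many robust problems in which the uncertainty set is part of the input [8, 9, 10]. We know of no such result for fitting a budgeted set.

Our reduction draws on several earlier ideas. Umans [11] and Mossel and Umans [12] used dispersers to prove inapproximability within the hierarchy, and a list-decodable code plays a similar role here. Drucker [13] used PCPs of proximity to obtain a gap version of a quantified problem. Withholding most questions from one player of a repeated game goes back to Feige and Kilian [14], and our amplification step is a variant of Rao's concentration bound [15]. The elementary inequality behind our upper bound also underlies the factor $4/3$ in selfish routing [16].

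### 1.3 Our approach and contributions

For a fixed rational $\kappa>1$, let $\mathrm{Gap}(\kappa)$ be the following promise problem. Given $\mathcal U$ and a rational $R\ge1$, answer yes if $\mathrm{OPT}\le R$ and no if $\mathrm{OPT}>\kappa R$.

**Theorem 1.1.**

1. *If $1<\kappa<4/3$, then $\mathrm{Gap}(\kappa)$ is $\Sigma_2^p$-complete. It is hard even if all costs are integers between $0$ and $n$.*
2. *If $\kappa>4/3$, then $\mathrm{Gap}(\kappa)$ is in coNP, and a budgeted set with guarantee at most $\kappa\cdot\mathrm{OPT}$ can be found in polynomial time with an NP oracle.*

*Both parts also hold if a rational budget $\Gamma\ge1$ is prescribed in the input and $\mathrm{OPT}$ is taken over sets with that budget. The algorithm needs no oracle if $N$ or the prescribed budget is bounded by a constant.*

Here $\kappa$ compares budgeted sets with each other. It is not an approximation ratio for the robust problem.

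The constant has a simple origin. A cost of $1$ can be covered by a lower bound, with $(\underline c_i,d_i,\delta_i)=(1,0,0)$, or by a deviation, with $(0,1,1)$. The average of these two choices covers only $\frac12+\frac12\cdot\frac12=\frac34$. Section 2 shows that convexifying the problem loses no more than this. Sections 3 and 4 construct data for which avoiding the loss requires solving a $\Sigma_2^p$-complete problem. Section 5 concludes.

## 2 Approximating the best budgeted set

For $x\in\mathbb R^n_+$, put

$$f(x)=\max_{c\in\mathcal U}c^\top x,\qquad g(x)=\max_{c\in\mathcal U'}c^\top x.$$

By the separating hyperplane theorem, $\alpha$ and $\beta$ are the least numbers with $g\le\alpha f$ and $f\le\beta g$ on $\mathbb R^n_+$. We use the following normalizations.

- Scaling $\mathcal U'$ preserves its guarantee [1], so we may fix $\beta$ at any positive value.
- We may assume $\Gamma\ge1$, since for $\Gamma<1$ the parameters $(\underline c,\Gamma d,1)$ describe the same set. A budget above $n$ is the same as budget $n$.
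- Items that are zero in every scenario can be deleted. Then $Q=\{x\ge0:f(x)\le1\}$ is a polytope.

Note also that multiplying $\Gamma$ by $\theta\ge1$ replaces $g$ by a function between $g$ and $\theta g$. Throughout the paper, $\varepsilon\le1/16$ is a constant such that $1/\varepsilon$ is a positive integer.

### 2.1 Linearizing the model

Fix $\Gamma\ge1$. The condition $\beta\le1$ leads to the bilinear constraints $c^j_i\le\underline c_i+d_i\delta^j_i$. We replace them by linear constraints indexed by $S=\{0,\varepsilon/n,2\varepsilon/n,\dots,1\}$. The program $\mathrm{LP}(\Gamma)$ minimizes $\tau$ over non-negative variables $\tau,\underline c,d,\delta^1,\dots,\delta^N$ subject to

$$c^j_i\le\underline c_i+d_i\qquad\forall i\in[n],\ j\in[N],\tag{1}$$

$$c^j_i\delta^j_i\ge2s(c^j_i-\underline c_i)-s^2d_i\qquad\forall i\in[n],\ j\in[N],\ s\in S,\tag{2}$$

$$\sum_i\delta^j_i\le\Gamma\qquad\forall j\in[N],\tag{3}$$

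$$\sum_i(\underline c_i+d_i\delta_i)x_i\le\tau\qquad\text{for all vertices $x$ of $Q$ and $\delta$ of }\Delta_\Gamma.\tag{4}$$

**Lemma 2.1.** *Every budgeted set with budget $\Gamma$ and $\beta=1$ yields a feasible solution with $\tau=\alpha$. Conversely, every feasible solution yields a budgeted set $(\underline c,d,\Gamma)$ with $\alpha\le\tau$ and $\beta\le\frac43(1+\varepsilon)$.*

*Proof.* Constraints (4) say exactly that $\alpha\le\tau$. Fix $i,j$ and write $u=c^j_i$ and $v=u-\underline c_i\le u$. If $v\le0$, then (2) is automatic and the lower bound already covers the cost. Otherwise, (1) gives $\sigma=v/d_i\in(0,1]$, and the right-hand side of (2) equals

$$v^2/d_i-d_i(\sigma-s)^2.$$

If $\beta=1$, let $\delta^j$ describe a point of $\mathcal U'$ that dominates $c^j$. Then (1) and (3) hold, and $u\delta^j_i\ge u\sigma\ge v^2/d_i$ gives (2).

Conversely, take a feasible solution and choose $s\in S$ with $0\le\sigma-s\le\varepsilon/n$. Then $d_i(\sigma-s)^2\le d_i\sigma\varepsilon/n\le u\varepsilon/n$. Since $v^2\ge uv-u^2/4$, constraint (2) implies

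$$\delta^j_i+\frac\varepsilon n\ \ge\ \frac{v^2}{ud_i}\ \ge\ \frac{\frac34u-\underline c_i}{d_i}.$$

Together with (1), this gives $\frac34c^j_i\le\underline c_i+d_i\min\{1,\delta^j_i+\varepsilon/n\}$. Hence $\frac34c^j$ is dominated once the budget is raised to $\Gamma+\varepsilon\le(1+\varepsilon)\Gamma$. Thus $\frac34f\le(1+\varepsilon)g$. ∎

### 2.2 Solving the model

*Proof of Theorem 1.1, part 2.* A linear program whose constraints have polynomial encoding length can be solved in polynomial time, given a routine that finds a violated constraint or reports that none exists [17]. Vertices of $Q$ and $\Delta_\Gamma$ have polynomial encoding length and can be recognized in polynomial time. An NP oracle therefore provides such a routine for (4).

If $N$ is bounded, we can instead enumerate the vertices of $Q$ and optimize $\delta$ by sorting. If $\Gamma$ is bounded, we can enumerate the vertices of $\Delta_\Gamma$ and optimize $x$ by linear programming.

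Solve $\mathrm{LP}(\Gamma)$ for all $\Gamma\in\{1,1+\varepsilon,1+2\varepsilon,\dots,n\}$, or only for the prescribed budget. Output a solution with the smallest value $\tau^*$. Rounding a budget up to this grid costs a factor of at most $1+\varepsilon$, so Lemma 2.1 gives

$$\tau^*\le(1+\varepsilon)\mathrm{OPT}.$$

The output has guarantee at most $\frac43(1+\varepsilon)\tau^*$. It therefore suffices to choose $\varepsilon$ with $\frac43(1+\varepsilon)^2\le\kappa$.

If $\mathrm{OPT}>\kappa R$, these bounds give $\tau^*>(1+\varepsilon)R$, which in turn implies $\mathrm{OPT}>R$. A lower bound on $\tau^*$ has a short certificate: for each program, list polynomially many constraints that determine its optimal value. Hence $\mathrm{Gap}(\kappa)$ is in coNP. ∎

**Lemma 2.2.** *$\mathrm{Gap}(\kappa)$ is in $\Sigma_2^p$ for every $\kappa>1$.*

*Proof.* Rescale the items so that $\max_jc^j_i=1$ for all $i$. Then $f(x)\ge\|x\|_\infty$. If $\mathrm{OPT}\le R$, some budgeted set has $\beta=1$ and $\alpha\le(1+\varepsilon)R$. In particular, $\underline c_i+d_i\le(1+\varepsilon)R$.

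Round $\underline c$ and $d$ up to multiples of $\varepsilon/n$. Round $\Gamma$ up to a multiple of $\varepsilon$, unless it is prescribed. The new set has polynomial encoding length, and its function $\tilde g$ satisfies

$$f\le\tilde g\le(1+\varepsilon)(g+2\varepsilon f)\le\kappa Rf$$

for small $\varepsilon$. We guess this set and check directly that it dominates every scenario. We then check (4) with $\tau=\kappa R$ using a universal quantifier. ∎

## 3 Constructing a game

We reduce from the $\Sigma_2^p$-complete problem of deciding a Boolean sentence $\exists y\,\forall y'\,\psi(y,y')$. The first step converts the sentence into a game between two cooperating players, Alice and Bob, each of whom sees only their own question.

### 3.1 Tools

We use three known results. In each, $\gamma\in(0,1)$ is an arbitrary constant.

**List decoding [18].** There is a polynomial-time encoding of the binary strings $y$ of a given length by words $E(y)\in\{\pm1\}^{m'}$ with the following property. Given $\sigma\in\{\pm1\}^{m'}$, all $y$ with $\sigma^\top E(y)>\gamma m'$ can be listed in polynomial time.

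**PCPs of proximity [19, 20].** Every NP language of pairs $(\psi,w)$ has a polynomial-time verifier that reads $\psi$, uses logarithmically many random bits, and non-adaptively queries a constant number $q$ of bits of $w$ and of an auxiliary proof. If $(\psi,w)$ is in the language, some proof is always accepted. If $w$ differs in more than a $\gamma$-fraction of positions from every $\tilde w$ with $(\psi,\tilde w)$ in the language, every proof is rejected with probability at least $1/2$.

**Parallel repetition [15; 21, Corollary 1.2].** Consider a game in which, for every pair of questions and every answer of Alice, at most one answer of Bob wins. If its maximum winning probability is at most $1-\gamma$, then $p$ independent copies played in parallel are all won with probability at most $(1-\gamma^2/16)^p$.

### 3.2 Sampling games

A *sampling game* with parameters $m$ (even) and $t$ consists of the following data.

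- There is a set of Boolean variables that includes $1,\dots,m$.
- Alice has a question set $\mathcal A$ and Bob has a question set $\mathcal B$. The pair $(a,b)\in\mathcal A\times\mathcal B$ is drawn from a distribution with uniform marginals.
- Each question has a set of variables and a non-empty list of *answers*, which are assignments to these variables. Answers to different questions count as different objects.
- Each $a\in\mathcal A$ has *positions* $(j_1,\dots,j_t)\in[m]^t$ among its variables. For uniform $a$, this tuple is uniform on $[m]^t$.

The *sample* of an answer $u$ to $a$ is the sequence $\big((j_i,u(j_i))\big)_{i\in[t]}$. Two answers are *consistent* if they agree on their common variables. An assignment $\pi$ to all variables is *legal* if its restrictions $\pi_a$ and $\pi_b$ are answers for all questions $a$ and $b$.

**Lemma 3.1.** *There is a constant $t\ge1/\varepsilon$ such that a sentence can be converted in polynomial time into a sampling game in which $|\mathcal B|$ is a multiple of $2|\mathcal A|/\varepsilon^2$ and the following hold.*

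**(G1)** *For all $\phi:\mathcal A\to[0,1]$ and $\mathcal B'\subseteq\mathcal B$,*
$$\mathbb E[\phi(a)\mathbf 1_{b\in\mathcal B'}]\ge\mathbb E[\phi(a)]\Pr[b\in\mathcal B']-\varepsilon^5.$$

**(G2)** *If the sentence is false, every $w\in\{0,1\}^m$ extends to a legal assignment.*

**(G3)** *If the sentence is true, there is $z\in\{\pm1\}^m$ with $z_{j+m/2}=-z_j$ for $j\le m/2$ and the following property. Call an answer $u$ of Alice* biased *if $\sum_{i\in[t]}u(j_i)z_{j_i}>\varepsilon t$. Under any strategies, possibly randomized, the probability that the answers are consistent and Alice's answer is biased is at most $\varepsilon^5$.*

*Proof.* **Step 1: admissible words.** Put $m=2m'$, $z(y)=(E(y),-E(y))$ and $\operatorname{cor}(w,y)=w^\top z(y)/m$. If $w\in\{0,1\}^m$ has halves $w'$ and $w''$, then

$$w^\top z(y)=\tfrac12(2w'-\mathbf 1)^\top E(y)+\tfrac12(\mathbf 1-2w'')^\top E(y).$$

Two calls to the list decoder with $\gamma=\varepsilon/4$ therefore find all $y$ with $\operatorname{cor}(w,y)>\varepsilon/8$. Call $w$ *admissible* if for each such $y$ there is a $y'$ that makes $\psi(y,y')$ false. Admissibility is in NP, and $w=0$ is admissible.

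If the sentence is false, every word is admissible. If it is true with witness $y^*$, we put $z=z(y^*)$. Every admissible word then has $\operatorname{cor}(w,y^*)\le\varepsilon/8$.

**Step 2: a basic game.** Take a verifier for admissibility with $\gamma=\varepsilon/8$. The variables are the bits of $w$ and of the proof. Alice receives a random string of the verifier and an independent uniform position $j\in[m]$. She must assign the $q$ queried variables and the variable $j$ so that the verifier accepts. With probability $\eta=\varepsilon^{10}$, Bob receives a uniformly chosen entry of this list of $q+1$ variables and assigns it either value. Otherwise, he receives an empty question and gives the empty answer. Every admissible word extends to a legal assignment.

Suppose that the sentence is true, and call $u(j)z_j$ the *score* of Alice's answer $u$. Let $C=(q+1)/\eta$, and let $\theta$ be the probability of inconsistent answers. We claim that

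$$\mathbb E[\text{score}]\le\varepsilon/4+2C\theta.\tag{5}$$

A deterministic strategy of Bob is an assignment $\pi$, and Alice deviates from $\pi$ with probability at most $C\theta$. If $C\theta\ge1/2$, then (5) is trivial. Otherwise, the verifier rejects $\pi$ with probability less than $1/2$. The restriction $w$ of $\pi$ to $[m]$ is then within relative distance $\varepsilon/8$ of an admissible word, so $\operatorname{cor}(w,y^*)\le\varepsilon/4$. The expected score is at most $\varepsilon/4+C\theta$. This proves (5), which extends to shared randomness by linearity.

**Step 3: repetition.** Let $G_s$ consist of $s$ independent copies of the basic game. It is won if the answers are consistent in every copy and the average score is at least $\varepsilon/2$.

If a pair of strategies loses $G_s$ with probability $\theta$, the expected average score is at least $\varepsilon/2-2\theta$. Applying (5) to each copy, with the other copies as shared randomness, bounds it by $\varepsilon/4+2C\theta$. Hence $\theta\ge\varepsilon/(8C+8)$. By parallel repetition, there is a constant $p$, independent of $s$, such that $p$ copies of $G_s$ are all won with probability at most $\varepsilon^5/2$.

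Choose $s\ge1/\varepsilon$ with $p\exp(-s\varepsilon^2/8)\le1/2$, and put $t=sp$. Our game consists of $t$ independent copies of the basic game. An answer is an assignment to the union of the relevant variables that restricts to an answer in every copy. Legal assignments of the basic game remain legal, which gives (G2) and shows that the answer lists are non-empty.

Suppose that some strategies violate (G3). Partition $[t]$ at random into $p$ blocks of size $s$. A biased answer has average score above $\varepsilon$. By Hoeffding's inequality for sampling without replacement, a given block then has average score below $\varepsilon/2$ with probability at most $\exp(-s\varepsilon^2/8)$. So all blocks reach $\varepsilon/2$ with probability at least $1/2$. For some fixed partition, the strategies therefore win $p$ copies of $G_s$ with probability above $\varepsilon^5/2$, a contradiction.

**Step 4: marginals and mixing.** Alice's question is uniform. The probabilities of Bob's questions have a polynomially bounded common denominator $K$, which we take to be a multiple of $2|\mathcal A|/\varepsilon^2$. Replace each question of probability $i/K$ by $i$ duplicates, and send Bob a uniformly chosen one. This makes his marginal uniform and gives him only private randomness, so (G2) and (G3) are preserved.

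Let $J\subseteq[t]$ be the set of copies in which Bob's question is non-empty. It is independent of $a$. Given $J$ and $a_J$, the questions $a$ and $b$ are independent. Let $\phi=\sum_{I\subseteq[t]}\phi_I$ be the orthogonal (Efron–Stein) decomposition, for which $\mathbb E[\phi\mid a_J]=\sum_{I\subseteq J}\phi_I$ for each fixed $J$. Then

$$\operatorname{Var}\big(\mathbb E[\phi\mid b]\big)\le\operatorname{Var}\big(\mathbb E[\phi\mid J,a_J]\big)=\sum_{I\ne\emptyset}\eta^{|I|}\,\mathbb E[\phi_I^2]\le\varepsilon^{10}.$$

The Cauchy–Schwarz inequality gives (G1). ∎

## 4 Constructing hard data

### 4.1 Setting

Take the game of Lemma 3.1 and put

$$A=|\mathcal A|,\qquad K=|\mathcal B|,\qquad\rho=K/2,\qquad\Gamma_0=\varepsilon K,\qquad L=(t+1)!\,AK/\varepsilon.$$

These numbers and $\varepsilon\Gamma_0$ are positive integers. We have $A\ge m$, $\Gamma_0\ge1/\varepsilon$, and

$$\max\Big\{\frac A\rho,\ \frac{AK}L,\ \frac{(t+1)\rho}L,\ \frac1{\varepsilon L}\Big\}\le\varepsilon.\tag{6}$$

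**Items.** The items are partitioned into *classes*. For each $j\in[m]$, there is a *primary* class $j$, and there is a *secondary* class $(j,u)$ for every answer $u$ of Alice. We call $j$ the *owner* of these classes.

Each class $k$ consists of one *cell* $(k,v)$ for every answer $v$ of Bob. A cell contains $L^2$ items, and we say that they *belong to* the question that $v$ answers. For each $h\in[t+1]$, we fix a partition of every cell into *$h$-packets* of $L/h$ items.

**Quotas.** A *quota* is a list of at most $t+1$ classes, possibly with repetitions, together with a bound $h\in[t+1]$. It will limit how many of these classes can be covered by deviations. There are two kinds.

- **(Q1)** For each $j\le m/2$, the primary classes $j$ and $j+m/2$ form a quota with bound $1$.
- **(Q2)** Take a sequence $(j_0,w_0),\dots,(j_t,w_t)$ in $[m]\times\{0,1\}$ for which $I=\{i:w_i=1\}$ is non-empty. For each $i\in I$, take an answer $u_i$ of Alice whose sample is this sequence with pair $i$ deleted. For every such choice, the classes $(j_i,u_i)$, $i\in I$, form a quota with bound $\lfloor(|I|+\varepsilon t+1)/2\rfloor$.

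**Profiles.** For $i\in[m]$ and $a\in\mathcal A$, the *profile* $r^{i,a}$ is the following cost vector. It equals $m/2$ on the primary class $i$. It equals $A$ on every class $(j,u)$ such that $j\in[m]$ and $u$ answers $a$. It is zero elsewhere.

For a cell $(k,v)$ whose class has owner $j$, the *reduced profile* $r^{i,a}_{k,v}$ is obtained from $r^{i,a}$ by setting it to zero on the classes $(j,u)$ with $u$ consistent with $v$.

**Scenarios.** Write $\mathbf 1_P$ for the indicator vector of a set $P$ of items. The set $\mathcal U$ consists of the following vectors.

- **(S1)** $\rho\mathbf 1_P$, for every quota with bound $h$ and every union $P$ of distinct $h$-packets, one from the class of each entry in the quota's list.
- **(S2)** $r^{i,a}$, for all $i$ and $a$.
- **(S3)** $L\mathbf 1_{\{\xi\}}+r^{i,a}_{k,v}$, for all $i$ and $a$, all cells $(k,v)$, and all items $\xi$ in that cell.
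- **(S4)** $L\mathbf 1_T$, for every set $T$ of $1/\varepsilon$ items that lie in pairwise different classes or all belong to the same question.

We call the terms of height $L$ in (S3) and (S4) *spikes*. Since $t$ and $\varepsilon$ are constants, $\mathcal U$ can be constructed in polynomial time. Its entries are integers of size at most $2L\le n$.

### 4.2 Bounding the guarantee from above

**Lemma 4.1.** *If the sentence is true, some budgeted set with budget $\Gamma_0$ has guarantee at most $(1+5\varepsilon)\rho$.*

*Proof.* Take $z$ from (G3). Call a primary class $j$ *volatile* if $z_j=1$. Call a secondary class $(j,u)$ volatile if $z_j=1$ and $u$ is not biased. All other classes are *stable*, and items inherit these labels. Let $\chi$ be the indicator vector of the stable items, and define

$$\underline c=\chi+\varepsilon\mathbf 1,\qquad d_\xi=\begin{cases}L/\Gamma_0&\text{if $\xi$ is volatile,}\\ L/\rho=2\varepsilon L/\Gamma_0&\text{if $\xi$ is stable.}\end{cases}$$

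**The bound $\beta\le\rho$.** A quota with bound $h$ has at most $h$ volatile entries. For (Q1), this follows from $z_{j+m/2}=-z_j$. For (Q2), suppose that one entry is volatile. Its answer is not biased, so $\sum_{i\in I}z_{j_i}\le\varepsilon t+1$. Hence at most $(|I|+\varepsilon t+1)/2$ entries have $z_{j_i}=1$.

Each set $P$ in (S1) therefore contains at most $L$ volatile items. Setting $\delta_\xi=\Gamma_0/L$ on them gives a point of $\mathcal U'$ that dominates $\mathbf 1_P$.

Now divide any other scenario by $\rho$. By (6), its profile part is at most $\varepsilon\mathbf 1\le\underline c$. It has at most $1/\varepsilon\le\Gamma_0$ spikes, each of height $L/\rho\le d_\xi$. So it is dominated as well.

**The bound $\alpha\le1+5\varepsilon$.** Let $x\ge0$ satisfy $f(x)\le1$, and let $X_k$ be the sum of $x$ over class $k$. Choose a primary class $i$ with the largest $X_i$. Averaging (S2) over $a$ gives

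$$\frac m2X_i+\sum_{k\text{ secondary}}X_k\le1.$$

Exactly $m/2$ primary classes are stable, so $\chi^\top x\le1$. The same inequality gives $\mathbf 1^\top x\le2$.

By (S3), $Lx_\xi\le1$ for all items. Let $\lambda$ be the $(\varepsilon\Gamma_0)$-th largest value of $Lx_\xi$ among volatile items. The first $\varepsilon\Gamma_0$ items in this order have $d_\xi x_\xi\le1/\Gamma_0$. Every other item has $d_\xi x_\xi\le\max\{\lambda,2\varepsilon\}/\Gamma_0$. Therefore

$$g(x)\le\chi^\top x+3\varepsilon+\max\{\lambda,2\varepsilon\}.$$

If $\lambda\le2\varepsilon$, we are done. It remains to prove $\chi^\top x+\lambda\le1+2\varepsilon$ when $\lambda>2\varepsilon$.

Call a volatile item *heavy* if $Lx_\xi\ge\lambda$. There are at least $\varepsilon^2K$ heavy items. By (S4), they meet fewer than $1/\varepsilon$ classes, and fewer than $1/\varepsilon$ of them belong to any one question. So there are a volatile class $k$ and a set $\mathcal B'$ of at least $\varepsilon^4K$ questions such that each $b\in\mathcal B'$ has an answer $v_b$ whose cell $(k,v_b)$ contains a heavy item.

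Let $j$ be the owner of $k$, so that $z_j=1$. Obtain $\tilde r^a$ from $r^{i,a}$ by setting it to zero on the classes $(j,u)$ with $u$ not biased. Put $\phi(a)=(\tilde r^a)^\top x\in[0,1]$. Only volatile classes were removed, so

$$\chi^\top x\le\mathbb E[\phi(a)].$$

For every $a\in\mathcal A$ and $b\in\mathcal B'$, scenario (S3) for a heavy item in $(k,v_b)$ gives

$$\phi(a)+\lambda-1\ \le\sum_{\substack{u\text{ biased answer to }a,\\ u\text{ consistent with }v_b}}AX_{(j,u)}.\tag{7}$$

By (S2), the numbers $AX_{(j,u)}$ sum to at most $1$ over the answers $u$ to $a$. Let Alice give each answer $u$ with probability at least $AX_{(j,u)}$. Let Bob answer $v_b$ on $\mathcal B'$ and arbitrarily elsewhere. Then (7) and (G3) imply

$$\mathbb E\big[(\phi(a)+\lambda-1)\mathbf 1_{b\in\mathcal B'}\big]\le\varepsilon^5.$$

By (G1), $(\mathbb E[\phi(a)]+\lambda-1)\Pr[b\in\mathcal B']\le2\varepsilon^5$. Since $\Pr[b\in\mathcal B']\ge\varepsilon^4$, we obtain $\chi^\top x+\lambda\le1+2\varepsilon$. ∎

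### 4.3 Bounding the guarantee from below

**Lemma 4.2.** *If the sentence is false, every budgeted set, with any budget, has guarantee greater than $\dfrac{4/3-\sqrt\varepsilon}{1+2\varepsilon}\,\rho$.*

*Proof.* Put $\zeta=\sqrt\varepsilon$ and $\mu=4/3-\zeta>1$. Suppose that $(\underline c,d,\Gamma)$ is a counterexample. After normalization, we have $\Gamma\ge1$, $\beta=\rho$ and $(1+2\varepsilon)\alpha\le\mu$.

**Step 1: three numbers for each class.** Every scenario divided by $\rho$ is dominated by a point of $\mathcal U'$. By (S3), every item satisfies

$$\underline c_\xi+d_\xi\ge2L/K\ge1.\tag{8}$$

Let $\hat\delta_\xi\in[0,1]$ be least with $\underline c_\xi+d_\xi\hat\delta_\xi\ge1$. Then $\sum_{\xi\in P}\hat\delta_\xi\le\Gamma$ for every set $P$ in (S1).

In each cell, choose an item with the largest deviation and call it the *leader*. In each class $k$, let $Z_k$ be a cell whose leader has the smallest deviation, and call this deviation $D_k$. Define

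$$\ell_k=\frac1{L^2}\sum_{\xi\in Z_k}\underline c_\xi,\qquad e_k=\frac{\Gamma D_k}L,\qquad s_k=\frac1{\Gamma L}\sum_{\xi\in Z_k}\hat\delta_\xi.$$

Averaging $\underline c_\xi+D_k\hat\delta_\xi\ge1$ over $Z_k$ gives

$$\ell_k+e_ks_k\ge1.\tag{9}$$

For a quota with bound $h$, choose distinct $h$-packets uniformly at random, one in $Z_k$ for each entry $k$. Each packet is uniformly distributed in its cell, so its expected sum of $\hat\delta$ is $\Gamma s_k/h$. Their union is a set $P$ of (S1). Counting entries with multiplicity, we obtain

$$\sum_{k\text{ in the quota}}s_k\le h.\tag{10}$$

**Step 2: test vectors.** Let $p^k=\mathbf 1_{Z_k}/L^2$. For $j\in[m]$ and a legal assignment $\pi$, put

$$\bar p=\frac1m\sum_{i\in[m]}p^i,\qquad \bar p^{\,j,\pi}=\frac1A\sum_{a\in\mathcal A}p^{(j,\pi_a)}.$$

For a class $k$ with owner $j$, let $x^{k,\pi}$ equal $1/L$ on the leaders of the $K$ cells $(k,\pi_b)$, $b\in\mathcal B$, and zero elsewhere. The inner products with the parts of a scenario have the following upper bounds.

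| Part of the scenario | $\bar p$ | $\bar p^{\,j,\pi}$ | $x^{k,\pi}$ |
|---|---|---|---|
| $\rho\mathbf 1_P$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| profile or reduced profile | $1/2$ | $1$ | $\varepsilon$ |
| all spikes together | $\varepsilon$ | $\varepsilon$ | $1$ |

The first row follows from (6), because $P$ has at most $(t+1)L$ items and at most $t+1$ leaders. The second follows from the definition of profiles and $AK/L\le\varepsilon$. For the third, the spikes have total mass at most $L/\varepsilon$. Moreover, at most one of them meets the support of $x^{k,\pi}$, which lies in one class and has one item per question.

If the spike of a scenario (S3) meets this support, its cell is $(k,\pi_b)$ for some $b$. Every $\pi_a$ is consistent with $\pi_b$, so the reduced profile is then orthogonal to $\bar p^{\,j,\pi}$. Thus no scenario collects both entries $1$ in the table, and

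$$f(\bar p)\le\tfrac12+\varepsilon,\qquad f(x^{k,\pi}+\bar p^{\,j,\pi})\le1+2\varepsilon.$$

Consequently, $g(\bar p)\le\mu/2$ and $g(x^{k,\pi}+\bar p^{\,j,\pi})\le\mu$.

Legal assignments exist by (G2). If $\Gamma\ge K$, then (8) gives $g(x^{k,\pi})\ge2>\mu$, which is impossible. So $\Gamma<K$, and the adversary may spend $\Gamma/K$ on each of the $K$ leaders in the support of $x^{k,\pi}$. Each has deviation at least $D_k$. We conclude that

$$\frac1m\sum_{j\in[m]}\ell_j\le\frac\mu2,\tag{11}$$

$$e_k+\mathbb E_a\big[\ell_{(j,\pi_a)}\big]\le\mu\quad\text{for every legal $\pi$ and every class $k$ with owner $j$.}\tag{12}$$

**Step 3: many primary classes have large deviations.** Let $W=\{j\in[m]:e_j\ge2/3\}$ and $\omega=|W|/m$. By (10) for (Q1), the numbers $s_j$ are at most $1$ and have average at most $1/2$. By (12), $e_j\le4/3$. Hence (9) and (11) give

$$\frac13+\frac\zeta2=1-\frac\mu2\le\frac1m\sum_{j\in[m]}e_js_j\le\frac23\cdot\frac12+\frac23\omega.$$

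Thus $\omega\ge3\zeta/4$.

**Step 4: their secondary classes need too much budget.** By (G2), the indicator vector of $W$ extends to a legal assignment $\pi$. Fix $j\in W$ and put $\bar\ell=\mathbb E_a[\ell_{(j,\pi_a)}]$.

Inequality (12) for the primary class $j$ gives $\mu-\bar\ell\ge2/3$. For the secondary classes it gives $e_{(j,\pi_a)}\le\mu-\bar\ell$. Averaging (9) over these classes yields

$$\mathbb E_a\big[s_{(j,\pi_a)}\big]\ge\frac{1-\bar\ell}{\mu-\bar\ell}=1-\frac{\mu-1}{\mu-\bar\ell}\ge\frac12+\frac32\zeta.\tag{13}$$

Draw $j_0,\dots,j_t\in[m]$ independently and uniformly, and let $I=\{i:j_i\in W\}$. For each $i$, draw $a_i$ uniformly from the questions whose positions are $(j_0,\dots,j_t)$ with entry $i$ deleted. Then $(j_i,a_i)$ is uniform on $[m]\times\mathcal A$.

If $I\neq\emptyset$, the classes $(j_i,\pi_{a_i})$, $i\in I$, form a quota (Q2). By (10), and trivially if $I=\emptyset$,

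$$\sum_{i\in I}\Big(s_{(j_i,\pi_{a_i})}-\frac12\Big)\le\frac{\varepsilon t+1}2\le\varepsilon t.$$

By (13), however, the left-hand side has expectation at least

$$(t+1)\,\omega\cdot\frac32\zeta\ \ge\ \frac98\varepsilon(t+1).$$

This is a contradiction. ∎

### 4.4 Summary of the reduction

*Proof of Theorem 1.1, part 1.* Membership is Lemma 2.2. For hardness, choose $\varepsilon$ with

$$\kappa(1+5\varepsilon)(1+2\varepsilon)\le4/3-\sqrt\varepsilon,$$

making the inequality strict, and put $R=(1+5\varepsilon)\rho$. By Lemma 4.1, a true sentence gives $\mathrm{OPT}\le R$. By Lemma 4.2, a false sentence gives $\mathrm{OPT}>\kappa R$. Both conclusions also hold if the budget $\Gamma_0$ is prescribed. ∎

**Corollary 4.3.** *Deciding whether some budgeted set has guarantee at most $R$ is $\Sigma_2^p$-hard, and so it is not in NP unless $\mathrm{NP}=\mathrm{coNP}$. For fixed $\kappa<4/3$, no polynomial-time algorithm with an NP oracle always returns a budgeted set with guarantee at most $\kappa\cdot\mathrm{OPT}$, unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.*

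*Proof.* The reduction proves the first statement. For the second, compute $\beta$ for the returned set by linear programming [1]. One oracle call then tests (4) with $\tau=\kappa R/\beta$, which decides $\mathrm{Gap}(\kappa)$. ∎

Mixed-integer linear programs can be solved in polynomial time with an NP oracle. The corollary therefore applies to every otherwise polynomial-time method that solves polynomially many such programs of polynomial size.

## 5 Conclusions

Constructing the best budgeted uncertainty set from discrete data is $\Sigma_2^p$-hard, which answers the complexity question of [1]. Unless the polynomial hierarchy collapses, $4/3$ is the threshold for approximating the best guarantee with an NP oracle. Every fixed factor above it is reached by a linear master problem combined with the evaluation problem for $\alpha$.

We have not classified the boundary case $\kappa=4/3$. Our membership result concerns the gap problem, and we do not claim that the exact problem lies in $\Sigma_2^p$. Finally, both the budget and the optimal guarantee grow with the size of our hard instances. It would be interesting to determine the threshold when either is bounded by a constant.

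## References

1. J. Fairbrother, M. Goerigk, Q. Zeng. Constructing data-driven budgeted uncertainty sets for robust optimization. arXiv:2610.37537, 2026.
2. D. Bertsimas, M. Sim. Robust discrete optimization and network flows. *Mathematical Programming* 98, 2003.
3. J. Fairbrother, M. Goerigk, M. Khosravi. Problem-driven scenario reduction and scenario approximation for robust optimization. Preprint, 2024.
4. A. Ben-Tal, O. El Housni, V. Goyal. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Mathematical Programming* 182, 2020.
5. S. Thomä, G. Walther, M. Schiffer. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403.
6. U. Feige, K. Jain, M. Mahdian, V. Mirrokni. Robust combinatorial optimization with exponential scenarios. *IPCO*, 2007.
7. O. El Housni, V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. arXiv:1807.00163.
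8. M. Goerigk, S. Lendl, L. Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.
9. C. Grüne, L. Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540.
10. M. Poss, J. Kurtz, M. Goerigk, D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.
11. C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.
12. E. Mossel, C. Umans. On the complexity of approximating the VC dimension. *Journal of Computer and System Sciences* 65, 2002.
13. A. Drucker. A PCP characterization of AM. ECCC TR10-019, 2010.
14. U. Feige, J. Kilian. Two-prover protocols: low error at affordable rates. *SIAM Journal on Computing* 30, 2000.
15. A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM Journal on Computing* 40, 2011.
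16. T. Roughgarden, É. Tardos. How bad is selfish routing? *Journal of the ACM* 49, 2002.
17. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
18. V. Guruswami, M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.
19. E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing* 36, 2006.
20. I. Dinur, O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM Journal on Computing* 36, 2006.
21. I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.
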